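# Distances for Which Single Linkage Is Fully Consistent

Claude

*Autonomous unpublished manuscript*

In $r\ge2$ dimensions, single linkage cannot separate all the sample points of two high-density clusters joined by a valley of positive density. Hartigan (1981) proved this for every distance within constant factors of euclidean distance. This paper determines how far the bounds on the distance must be relaxed to make single linkage consistent. Consider symmetric distances, not necessarily metrics, with $a|x-y|\le d(x,y)\le b|x-y|^\alpha$ on bounded sets. One of them makes single linkage fully consistent for every continuous density vanishing at infinity if and only if $\alpha\le (r+1)/2r$. The distance constructed does not depend on the data, the density, or the sample size, and it is an increasing function of a metric that generates the usual topology. No metric that itself satisfies such bounds, with any $\alpha>0$, is consistent for all these densities.

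KEY WORDS: Single linkage; High-density clusters; Distance measures; Percolation processes.

## 1. SINGLE LINKAGE AND THE CHOICE OF DISTANCE

A *distance* on $R^r$ is a symmetric Borel function $d\ge0$ that vanishes exactly on the diagonal. Given a sample, link two points whenever their distance is at most $\epsilon$. The connected components are the single-linkage clusters at *level* $\epsilon$. The triangle inequality plays no part in this definition, and a strictly increasing function of $d$ gives the same clusters as $d$.

The *high-density clusters* of a density $f$ are the components of the sets $\{f\ge c\}$, $c>0$. Single linkage is *fully consistent* for $f$ if, for any two disjoint high-density clusters $A$ and $B$, the following event has probability approaching one as the sample size $n$ increases: there are disjoint single-linkage clusters containing, respectively, all sample points in $A$ and all sample points in $B$. Call $d$ *universal* if this holds for every continuous density that vanishes at infinity.

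Hartigan (1981, Theorem 2) considers distances whose ratio to euclidean distance is bounded above and below. He finds full consistency on the line, but not across a valley of positive density when $r\ge2$. For deep valleys he recovers a positive fraction of each cluster, and Penrose (1995) removes the condition on depth in the euclidean case. The usual remedy is to let neighboring observations modify the distance between two points, as suggested by Wishart (1969). Consistency of such methods is proved by Chaudhuri and Dasgupta (2010), Chaudhuri et al. (2014), and Eldridge, Belkin, and Wang (2015). These results do not say whether the failure belongs to single linkage itself or to Hartigan's hypothesis on the distance.

Say that $d$ has *exponent* $\alpha$, $0<\alpha\le1$, if on each bounded set there are positive constants $a,b$ with

$$a|x-y|\le d(x,y)\le b|x-y|^\alpha. \tag{1}$$

Hartigan's distances have exponent 1. Assume $r\ge2$ throughout, and put

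$$\alpha_r=\frac{r+1}{2r}.$$

It will be shown that *a universal distance of exponent $\alpha$ exists if and only if $\alpha\le\alpha_r$* (Theorems 1 and 2). In the plane the critical exponent is $3/4$. There is also a universal metric generating the euclidean topology (Theorem 1), but no universal metric has a positive exponent (Theorem 3). Each negative theorem gives two smooth densities and shows that consistency fails for at least one of them.

The construction makes clusters communicate through long one-dimensional passages, which open at a sharply defined density, as in the coupon collector's problem. The matching lower bound uses an inequality, valid for any linking rule, that limits how suddenly clusters can amalgamate as points are added.

Below, $C$ denotes a constant that does not depend on $n$ and may change from line to line. An event holds *in probability* if its probability approaches one. Samples are compared with Poisson processes in the usual way, by taking a Poisson number of observations and then deleting or adding points. Thus, on a bounded set where $f\le c$, the sample is contained in probability in a Poisson process of intensity $c'n$, for any $c'>c$. The reverse inclusion may be arranged where $f\ge c>c'$.

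## 2. CONNECTIVITY OF SAMPLES THROUGH LOCKS

For large integers $j$ and large real $N$, put

$$h_j=3^{-j!},\qquad M_j=\frac{h_j}{3h_{j+1}},\qquad N_j=\frac1{h_{j+2}},$$

$$R(N)=\left(\frac{\log^2N}{N}\right)^{1/r},\qquad s(N)=R(N)^{1/\alpha_r}=\left(\frac{\log^2N}{N}\right)^{2/(r+1)}.$$

As $j\to\infty$, uniformly for $N_j\le N\le N_{j+1}$,

$$R(N)=o(h_{j+1}),\qquad \log N=h_j^{-o(1)},\qquad h_j^{-1}=M_j^{o(1)},\qquad M_j\le N. \tag{2}$$

Also $R(N_{j+1})\le s(N_j)$ for large $j$, because $N_{j+1}=N_j^{j+3}$.

A *$j$-cell* is a half-open cube of edge $h_j$ centered at a point of $h_jZ^r$. Since $h_j/h_{j+1}$ is an odd integer, each $j$-cell is a union of $(j+1)$-cells. In the $j$-cell with center $z$, consider for each coordinate vector $e_i$ the segment from $z+h_je_i/6$ to $z+h_je_i/2$. It is the axis of a row of $M_j$ of the $(j+1)$-cells. Call these cells *chambers* and the row a *lock*. What remains of the $j$-cell after its $r$ locks are removed is its *room*. Rooms and chambers are the *$j$-parts*. Each is a union of $(j+1)$-cells that is connected through common faces.

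A lock leads from one room to the next across $M_j+1$ faces, whose centers are

$$z+(h_j/6+kh_{j+1})e_i,\qquad 0\le k\le M_j.$$

The ball of volume $(\log M_j)/N$ about such a center is a *$j$-gate at $N$*. Its radius is $o(R(N))$.

For $N_j\le N\le N_{j+1}$, let $H_j(N)$ be the set of pairs $(x,y)$ with $|x-y|\le R(N)$ that satisfy at least one of the following conditions:

- $x$ and $y$ lie in the same $j$-part;
- $x$ or $y$ lies in a $j$-gate at $N$;
- $|x-y|\le s(N)$.

Fix a large $j_0$, write $N_*=N_{j_0}$, and for $j\ge j_0$ define

$$G(N)=H_j(N)\cap H_{j-1}(N_j),\qquad N_j\le N<N_{j+1}.$$

Then

$$\{|x-y|\le s(N)\}\subset G(N)\subset\{|x-y|\le R(N)\}. \tag{3}$$

The sets $G(N)$ decrease as $N$ increases. This is clear within each range $[N_j,N_{j+1})$. At its endpoint, $G(N_{j+1})$ lies in $H_j(N_{j+1})$ by definition, and in $H_{j-1}(N_j)$ because $R(N_{j+1})\le s(N_j)$.

**Lemma 1.** Let $f$ be continuous, with $f\ge c$ on a compact connected set $A$. Let $N=c_2n$, where $0<c_2<c$. In probability, all sample points in $A$ are connected by links in $G(N)$.

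*Proof.* Take $j$ with $N_j\le N<N_{j+1}$. Let $A^+$ be the union of the $(j-1)$-cells whose closures meet $A$. These cells are connected through common faces. For some $\theta>0$ and all large $n$, $f\ge(1+\theta)c_2$ on a fixed neighborhood of $A$ that contains $A^+$ and the gates that meet it.

Divide each $(j+1)$-cell of $A^+$ into equal cubes of diameter between $R(N)/4$ and $R(N)/2$. There are $O(n)$ cubes, each empty with probability at most $\exp(-C^{-1}\log^2n)$, so in probability all are occupied. Every $j$-part lies within a $(j-1)$-part. Hence the sample points of each $j$-part in $A^+$ are connected in $G(N)$.

Consider the $j$-gates at $N$ and the $(j-1)$-gates at $N_j$ that meet $A^+$. For $i=j$ or $j-1$, there are at most $M_i^{1+o(1)}$ such $i$-gates, by (2). Each is empty with probability at most $M_i^{-1-\theta}$. In probability, all are occupied.

Let a $j$-gate lie between two $j$-parts $P,P'\subset A^+$. If $P$ and $P'$ lie in the same $(j-1)$-part, choose a sample point $x$ in the gate. If the gate is concentric with a $(j-1)$-gate, choose $x$ in the smaller of the two. In either case, $x$ is linked in $G(N)$ to every point of $P\cup P'$ within $R(N)$ of it. These include sample points of both $P$ and $P'$.

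The first case connects all $j$-parts within a $(j-1)$-part. The center of a $(j-1)$-gate is the center of a face of a $j$-cell, and so is the center of a $j$-gate. The second case therefore connects the $(j-1)$-parts along their locks. Thus the whole sample in $A^+$ is connected. ∎

Let $G^+(N)$ consist of the pairs $(x,y)$ such that $|x-x'|+|y-y'|\le N^{-3}$ for some $(x',y')\in G(N)$.

**Lemma 2.** Let $f\le c'$ within euclidean distance $\sigma>0$ of a compact set $D$. Let $N=c_1n$, where $c_1>c'$. In probability, no chain of sample points linked in $G^+(N)$ starts in $D$ and reaches euclidean distance $\sigma/2$ from its start.

*Proof.* Stop a chain when it first reaches that distance. Adding points cannot destroy a chain, so the sample may be replaced by a Poisson process of constant intensity $(1-\theta)N$, for some $\theta>0$. Only a bounded region, meeting $O(h_j^{-r})$ of the $j$-cells, is involved.

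The boundaries of the parts and gates in one $j$-cell have total area

$$O(h_j^{r-1}+M_jh_{j+1}^{r-1})=O(h_j^{r-1}).$$

The expected number of points within $N^{-3}$ of any such boundary in the region is $O(N^{-2}/h_j)$, so in probability there are none. Call a pair of points a *leak* if they lie in different $j$-parts and within $2s(N)$ of each other. Any other link between different parts has an end in a gate. Its length is $o(h_{j+1})$, so it joins the two parts on either side of that gate.

The gates of a lock are empty independently, each with probability $M_j^{\theta-1}$. They are all occupied with probability at most $\exp(-M_j^\theta)$. By (2), in probability every lock in the region has an empty gate. A chain without leaks then cannot pass from one room to another, and has diameter at most $Ch_j$.

The expected number of leaks with an end in a given $j$-cell is at most

$$CN^2s(N)^{r+1}h_j^{r-1}=Ch_j^{r-1}\log^4N\le h_j^{1/2}. \tag{4}$$

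A chain reaching distance $\sigma/2$ must use a leak in crossing each spherical shell about its start whose thickness is a suitable constant times $h_j$. Hence there are $2r+1$ cells, no two touching and all within $Ch_j$ of one point of $D$, each containing an end of a leak. There are $O(h_j^{-r})$ possible collections of such cells, and the events for cells that do not touch are independent. The probability is therefore $O(h_j^{-r}h_j^{(2r+1)/2})$, which approaches zero. ∎

**Theorem 1.** For each $r\ge2$ there is a metric $\rho$ on $R^r$ with the following properties.

I. It generates the euclidean topology, and for some $\kappa>0$, $\rho(x,y)\le(\log 1/|x-y|)^{-\kappa}$ whenever $|x-y|$ is small.

II. A continuous, strictly increasing function of $\rho$ is a distance $d$ of exponent $\alpha_r$, and hence of every smaller exponent.

III. Single linkage based on $\rho$, or equivalently on $d$, is fully consistent for every continuous density vanishing at infinity.

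*Proof.* The metric is obtained by the chain construction of Frink (1937). Put $\phi(N)=(\log N)^{-\kappa}$, where $2^{1/\kappa}=6r$. For $x\ne y$, let $N(x,y)$ be the supremum of the $N$ with $(x,y)\in G(N)$, or $N_*$ if there are none. Give a step from $x$ to $y$ the cost $\phi(N(x,y))$. Let $\rho(x,y)$ be the infimum of the total cost of finite chains in $R^r$ from $x$ to $y$. Then $\rho$ is symmetric and satisfies the triangle inequality. Moreover, for $N\ge N_*$,

$$G(N)\subset\{\rho\le\phi(N)\},\qquad \{\rho<\phi(N)\}\subset G^+(N). \tag{5}$$

The first inclusion is immediate. For the second, take a chain of cost less than $\phi(N)$. Its most costly step belongs to $G(N)$. Any other step has cost $\phi(N')<\phi(N)/2$, so that $N'>N^{6r}$. If $j_0$ is large, the euclidean length of that step is at most

$$R(N')\le (N')^{-1/2r}\phi(N')\le N^{-3}\phi(N').$$

The other steps thus have total length at most $N^{-3}$, which proves (5).

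By (3) and (5), $|x-y|\le s(N)$ implies $\rho(x,y)\le\phi(N)$, and $\rho(x,y)<\phi(N)$ implies $|x-y|\le2R(N)$. Hence $\rho$ is a metric, and I follows since $s(N)\ge 1/N$. Put $d=R(\phi^{-1}(\rho))$ off the diagonal. The same two implications give

$$\min\{|x-y|/2,\ R(N_*)\}\le d(x,y)\le|x-y|^{\alpha_r},$$

which proves II.

For III, let $A$ and $B$ be disjoint high-density clusters. After enlarging the one at the higher density level, assume that they are distinct components of $\{f\ge c\}$. They lie in distinct components of $\{f\ge c'\}$ for some $0<c'<c$. Otherwise the components containing both, as $c'\uparrow c$, would be nested compact connected sets, whose intersection would connect $A$ to $B$ in $\{f\ge c\}$.

The compact set $\{f\ge c'\}$ therefore splits into disjoint compact sets $K_1\supset A$ and $K_2\supset B$. Let $5\sigma$ be their euclidean distance, and let $D$ be the set of points whose distance from $K_1$ lies in $[2\sigma,3\sigma]$. Then $f<c'$ within $\sigma$ of $D$.

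Choose $c'<c_1<c_2<c$, and take the $\rho$-clusters at level $\phi(c_2n)$. By (5), the linked pairs include $G(c_2n)$ and lie in $G^+(c_1n)$. By Lemma 1, in probability one cluster contains the sample points in $A$, and one contains those in $B$. A chain from $A$ to $B$ would visit $D$ and then travel farther than $\sigma/2$, which Lemma 2 excludes. ∎

## 3. THE NUMBER OF CLUSTERS IN A POISSON SAMPLE

Four standard facts will be used (Last and Penrose 2018, Chapters 4, 18, 19, and 20). Let $\xi$ be a Poisson process with finite nonatomic intensity measure $\lambda$, and write $D_xF=F(\xi\cup\{x\})-F(\xi)$.

- *Mecke's formula.* For $g\ge0$, $E\sum_{x\in\xi}g(x,\xi\setminus\{x\})=\int Eg(x,\xi)\,d\lambda(x)$.
- *Poincaré's inequality.* For square integrable $F$, $\operatorname{var}F\le\int E(D_xF)^2\,d\lambda(x)$.
- *Russo's formula.* If $\lambda=t\nu$ and $F$ is bounded, $dEF/dt=\int ED_xF\,d\nu(x)$.
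- *Harris's inequality.* Bounded increasing functions of $\xi$ have nonnegative covariance.

Let $\nu$ be a multiple of Lebesgue measure on a bounded Borel set $\Omega$. Fix a symmetric Borel relation "linked" on $\Omega$, a finite set $Y\subset\Omega$, and a partition of $\Omega$ into finitely many Borel sets called *territories*. Let $\xi$ be Poisson with intensity $t\nu$. Join two territories if they contain linked points of $Y\cup\xi$. The union of a maximal connected family of territories is a *province*. Let $k(t)$ be the expected number of provinces, a nonincreasing function of $t$.

Adding independent points or edges is a familiar way of showing that the number of components falls quickly; see, for example, Benjamini and Tassion (2017). A bound in the opposite direction is needed here.

**Lemma 3.**

I. If $0<\tau\le t$, then
$$k(t+\tau)\ge k(t)\exp\{-3\tau|k'(t)|/k(t)\}.$$

II. Let $J$ be a symmetric Borel set of linked pairs, with $t\nu\{x:(x,y)\in J\}\le\Lambda$ for every $y$, where $\Lambda\ge1$. The expected $\nu\times\nu$ measure of the pairs in $J$ whose members lie in different provinces is at most $3\Lambda|k'(t)|/t$.

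*Proof.* For a union $S$ of territories, let $O(S)$ be the set of locations outside $S$ linked to a point of $(Y\cup\xi)\cap S$. Let $I(S)$ be the set of locations in $S$ linked to a point of $(Y\cup\xi)\setminus S$. Put $Z(S)=S\setminus I(S)$ and

$$X(S)=\int_{\Omega\setminus S}\Big(1-\exp\big[-t\nu\{x\in Z(S): x\text{ linked to }y\}\big]\Big)\,d\nu(y).$$

It will be shown that, with sums taken over provinces,

$$E\sum\nu(O(S))=|k'(t)|,\qquad E\sum\nu(I(S))\le|k'(t)|,\qquad E\sum X(S)\le|k'(t)|. \tag{6}$$

Adding a point $x$ reduces the number of provinces by the number of provinces $S$ with $x\in O(S)$. The first relation is therefore Russo's formula. The sets $I(S)$ are disjoint, and each of their points lies in $O(S')$ for another province $S'$. This gives the second.

For the third, fix a union $S$ of territories. Condition on $\xi\setminus S$, which determines $I(S)$, $Z(S)$, and $X(S)$, and then on $\xi\cap I(S)$. The remaining points $\xi\cap Z(S)$ are still Poisson. The set $S$ can be a province only if $I(S)$ contains no point of $Y\cup\xi$. In that case it is a province exactly when its territories are connected by the points in $Z(S)$, an increasing event in $\xi\cap Z(S)$.

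Let $W$ be the measure of the locations outside $S$ linked to $\xi\cap Z(S)$. Then $W$ is increasing, has conditional mean $X(S)$, and is at most $\nu(O(S))$. By Harris's inequality,

$$E[X(S);\,S\text{ a province}]\le E[\nu(O(S));\,S\text{ a province}].$$

Summing over $S$ completes the proof of (6).

To prove I, add an independent Poisson process $\zeta$ of intensity $\tau\nu$. A province $S$ remains a province if $\zeta$ misses $I(S)$, $O(S)$, and the locations outside $S$ linked to $\zeta\cap Z(S)$. The last set has expected measure at most $X(S)$, since $\tau\le t$. Conditioning on $\zeta\cap Z(S)$ and using Jensen's inequality gives

$$k(t+\tau)\ge E\sum\exp\{-\tau[\nu(I(S))+\nu(O(S))+X(S)]\}.$$

The operation $k(t)^{-1}E\sum$ is an average. Another application of Jensen's inequality, with (6), proves I.

For II, consider pairs $(x,y)\in J$ with $x$ in a province $S$ and $y\notin S$. Those with $x\in I(S)$ have measure at most $\Lambda\nu(I(S))/t$. Those with $x\in Z(S)$ have measure at most $2\Lambda X(S)/t$, because $u\le2\Lambda(1-e^{-u})$ for $0\le u\le\Lambda$. Now use (6). ∎

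## 4. INCONSISTENCY OF SINGLE LINKAGE

Write $Q_u=[-u,u]^r$ and $p=10e_1$. Take smooth, compactly supported functions $\psi,\chi$ with values in $[0,1]$, such that $\psi=1$ exactly on $Q_{20}$, and $\chi>0$ exactly on $(\operatorname{int}Q_2)\setminus Q_1$. For $0<\delta<1$ define the densities

$$f_\pm(x)=\beta[\psi(x)-\delta\chi(x\mp p)],$$

where $\beta$ is their common normalizing constant. The set $\{f_\pm\ge\beta\}$ has two components,

$$A_\pm=\pm p+Q_1,\qquad B_\pm=Q_{20}\setminus(\pm p+\operatorname{int}Q_2).$$

The valley of each density lies inside a high-density cluster of the other.

Suppose that $d$ satisfies (1) on the support of $\psi$, and that single linkage is fully consistent for both densities. Let $L_\pm$ be the least level at which all points of an $f_\pm$ sample in $B_\pm$ lie in one cluster. Let $\epsilon_\pm(n)$ be a median of $L_\pm$. For large $n$,

$$a/n\le\epsilon_\pm(n)\le C(\log n/n)^{\alpha/r}. \tag{7}$$

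The lower bound holds because a chain across $B_\pm$ has fewer than $n$ links. For the upper bound, divide $B_\pm$ into cubes of volume about $C\log n/n$, all of which are occupied in probability.

By full consistency, in probability the smallest cluster containing the sample points of $B_+$ contains no point of $A_+$. The definition of the median now gives two statements.

**Connection.** At any level at least $\epsilon_-(n)$, with probability at least $1/2$, all points of the $f_-$ sample in $B_-$ lie in one cluster.

**Separation.** At level $\epsilon_+(n)$, with probability at least $1/2-o(1)$, no cluster of the $f_+$ sample meets both $A_+$ and $B_+$.

Both also hold with the signs exchanged. In each proof below, once the signs have been chosen, move the origin to the center of $A_+$ and put $U=Q_5$. Then

$$A_+=Q_1,\qquad U\setminus Q_2\subset B_+,\qquad U\subset B_-,$$

and on $U$ we have $f_-=\beta$ and $f_+\ge(1-\delta)\beta$.

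**Theorem 2.** Let $r\ge2$ and $\alpha_r<\alpha\le1$. Put $\eta=(\alpha-\alpha_r)/3$, and let $0<\delta\le(\eta/20)e^{-3/\eta}$. No distance of exponent $\alpha$ makes single linkage fully consistent for both $f_+$ and $f_-$. This remains true if the distance may depend on $n$, provided the constants in (1) do not.

*Proof.* Suppose the contrary. Exchanging signs if necessary, restrict $n$ to an infinite sequence along which $\epsilon_-(n)\le\epsilon_+(n)$. Link points at level $\epsilon=\epsilon_+(n)$, so that both connection and separation apply. Put

$$R=\epsilon/a,\qquad s=(\epsilon/b)^{1/\alpha},\qquad \Delta=\max(nR^r,1)\log^2n.$$

Linked points are within euclidean distance $R$, and points within distance $s$ are linked. By (7), $R\to0$ and $ns^r\le C\log n$.

Let $\nu$ be $n\beta$ times Lebesgue measure on $U$, so that $\nu(U)\le n$. Let $Y$ and $\xi_t$, $0\le t\le1$, be independent Poisson processes with intensities $(1-\eta)\nu$ and $t\nu$. Call their points *old* and *new*. Outside an event of probability smaller than every power of $1/n$, no location is linked to more than $\Delta$ of these points, and there are fewer than $n$ old points. The exceptional event contributes $o(1)$ to the expectations below, since the counts involved are bounded by polynomials in $n$ and the number of points.

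Call $U\setminus Q_3$ the *rim*. A cluster of $Y\cup\xi_t$ is *stranded* if it contains an old point and no point in the rim. Let $F_t$ be the number of stranded clusters. Adding new points cannot increase it.

For $t\ge\eta+\delta$, the $f_-$ sample in $U$ can be coupled, in probability, to contain $Y$ and be contained in $Y\cup\xi_t$. A chain leaving $Q_3$ first lands in the rim. Connection therefore gives, for large $n$,

$$P(F_t=0)\ge1/3,\qquad t\ge\eta+\delta. \tag{8}$$

For $t\le\eta-2\delta$, the process $Y\cup\xi_t$ can be coupled to lie in the $f_+$ sample in probability. Separation gives

$$P(\text{no cluster meets both }Q_1\text{ and the rim})\ge1/3,\qquad t\le\eta-2\delta. \tag{9}$$

*Step 1. Few clusters are stranded at the higher intensity.* Put $u(t)=EF_t$ and $t_*=\eta+2\delta$. Adding a new point $x$ lowers $F_t$ by an amount $D(x)\ge0$, at most the number of points linked to $x$. Russo's formula, applied given $Y$, shows that $\int ED(x)\,d\nu=|u'(t)|$.

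Adding $x$ as an old point has the same effect, unless $x$ becomes the only old point of a stranded cluster. In that case $F_t$ increases by one. By Mecke's formula, this case contributes at most $u(t)$ to the bound in Poincaré's inequality for the two processes together. Hence

$$\operatorname{var}F_t\le u(t)+2\Delta|u'(t)|+1.$$

By (8), $\operatorname{var}F_t\ge u(t)^2/3$ on $[\eta+\delta,t_*]$. If $u(t_*)\ge7$, it follows that $(1/u)'\ge1/(12\Delta)$ throughout that interval. In either case,

$$u(t_*)\le12\Delta/\delta. \tag{10}$$

*Step 2. Most locations are linked to an old point.* Let $v(x)$ be the $\nu$ measure of the locations linked to $x$. An isolated old point in $Q_3$ is a stranded cluster, so Mecke's formula and (10) give

$$\int_{Q_3}e^{-(1+2\delta)v(x)}\,d\nu(x)\le C\Delta. \tag{11}$$

In particular $nR^r\ge1$ for large $n$. Otherwise $v$ would be bounded, and (11) would give $n\le C\log^2n$.

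Let $H$ be the set of locations in $Q_3$ linked to no old point. Hölder's inequality and (11), with $\theta=(1-\eta)/(1+2\delta)\ge1-2\eta$, give

$$E\nu(H)=\int_{Q_3}e^{-(1-\eta)v}\,d\nu\le(C\Delta)^\theta n^{1-\theta}\le C\Delta n^{2\eta}. \tag{12}$$

Condition on $Y$ and put $\Omega=U\setminus H$. Assign each old point in $Q_3$ to itself. Assign every other location in $Q_3\setminus H$ to the lexicographically first old point linked to it. Each old point in $Q_3$ has a territory consisting of the locations assigned to it. One further territory consists of the rim and the locations assigned to old points in the rim. Let $k(t)$ be the expected number of provinces, given $Y$, as in Section 3.

Each province other than that of the rim contains a stranded cluster of $(Y\cup\xi_t)\setminus H$. Deleting a new point increases the number of stranded clusters by at most the number of points linked to it. Thus (10) and (12) give

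$$Ek(t_*)\le1+u(t_*)+\Delta E\nu(H)+o(1)\le C\Delta^2n^{2\eta}. \tag{13}$$

*Step 3. There are few provinces at the lower intensity.* Suppose that there are fewer than $n$ old points, so that $1\le k\le n$. Over the interval $[3\eta/4,\eta-3\delta]$,

$$\int\frac{|k'(t)|}{k(t)}\,dt\le\log n,\qquad \int\frac{dt}{t_*-t}\ge\log\frac{\eta}{20\delta}\ge\frac3\eta.$$

Some $t$ in this interval therefore satisfies

$$3(t_*-t)|k'(t)|/k(t)\le\eta\log n.$$

Since $t_*-t\le t$, Lemma 3.I gives

$$k(\eta-3\delta)\le k(t)\le n^\eta k(t_*).$$

By (13), $Ek(\eta-3\delta)\le C\Delta^2n^{3\eta}$. Integrating $E|k'|$ shows that some nonrandom $t\in[\eta-3\delta,\eta-2\delta]$ has $E|k'(t)|\le C\Delta^2n^{3\eta}$. Fix this $t$.

Let $S$ be the province of the rim, and let

$$\Sigma=\{(x,y):x\in U\setminus S,\ y\in S,\ |x-y|\le s\}.$$

Apply Lemma 3.II to the pairs within distance $s$, with $\Lambda=C\log n$, and use (12) for the pairs with $x\in H$. The result is

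$$E(\nu\times\nu)(\Sigma)\le C\Delta^2n^{3\eta}\log n. \tag{14}$$

*Step 4. Separation forces a large boundary.* Every point of $Y\cup\xi_t$ in $S$ is connected to a point in the rim. Every location in $Q_{1/2}\setminus H$ is assigned to an old point in $Q_1$. On the event in (9), therefore, $S$ misses $Q_{1/2}$.

Take a vector $w$ with $s/2\le|w|\le s$. For each $x\in Q_{1/2}$, the sequence $x,x+w,x+2w,\ldots$ starts outside $S$ and reaches the rim within $C/s$ steps, without leaving $U$. Hence $C/s$ translates of the set $\{z\in U\setminus S:z+w\in S\}$ cover $Q_{1/2}$, and this set has volume at least $s/C$. Integrating over $w$ and using (9),

$$E(\nu\times\nu)(\Sigma)\ge C^{-1}n^2s^{r+1}. \tag{15}$$

Since $\Delta=nR^r\log^2n$, (14) and (15) give $s^{r+1}/R^{2r}\le Cn^{4\eta}$. On the other hand, $(r+1)/\alpha<2r$, so (7) gives

$$\frac{s^{r+1}}{R^{2r}}\ge C^{-1}\epsilon^{(r+1)/\alpha-2r}\ge C^{-1}\left(\frac n{\log n}\right)^{2(\alpha-\alpha_r)}=C^{-1}\left(\frac n{\log n}\right)^{6\eta}.$$

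This is a contradiction. Only one sample size was used at a time, so the distance may depend on $n$. ∎

For a metric, the triangle inequality allows different sample sizes to be compared. This removes the restrictions on both the exponent and the depth of the valley.

**Theorem 3.** Let $r\ge2$ and $0<\delta<1$. No metric of exponent $\alpha>0$ makes single linkage fully consistent for both $f_+$ and $f_-$.

*Proof.* Suppose the contrary. Put $\gamma=\alpha/2r$, $\eta=\gamma/4$, and $\epsilon(n)=\max\{\epsilon_+(n),\epsilon_-(n)\}$. By (7), the positive numbers $n^\gamma\epsilon(n)$ approach zero. Hence for infinitely many $n$,

$$m^\gamma\epsilon(m)\le n^\gamma\epsilon(n)\le1\qquad\text{for all }m\ge n.$$

Exchanging signs if necessary, take an infinite sequence of these $n$ with $\epsilon(n)=\epsilon_+(n)$, and write $\epsilon$ for this value. Put $n_k=2^kn$ and $\epsilon_k=2^{-k\gamma}\epsilon$. Then connection applies at level $\epsilon_k$ to samples of size $n_k$. Fix $k_0$, depending only on $\gamma$, with

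$$\sum_{k\ge k_0}2\epsilon_k\le\epsilon/100.$$

Let $\mathcal B(x,u)$ be the closed $d$-ball in the support of $\psi$, and let $\mu$ be $\beta$ times Lebesgue measure. Balls of radius $O(\epsilon)$ have euclidean diameter approaching zero. The metric is continuous, by (1) and the triangle inequality.

*Step 1. Few locations have a ball of small mass.* Define

$$Z_k=\{x\in Q_4:\mu(\mathcal B(x,2\epsilon_k))\le\eta\log n/n_k\}.$$

In an $f_-$ sample of size $n_k$, let $I$ count the points in $Z_k$ that are isolated at level $\epsilon_k$. The following estimates are uniform in $k$. Connection gives $P(I=0)\ge1/2-o(1)$, and

$$EI\ge\tfrac12n_k\mu(Z_k)n^{-\eta}.$$

Pairs within distance $2\epsilon_k$ contribute at most $C(\log n)EI$ to $EI(I-1)$. For other pairs the two balls of radius $\epsilon_k$ are disjoint. If their masses are $q,q'$, both points are isolated with probability

$$(1-q-q')^{n_k-2}\le(1+o(1))(1-q)^{n_k-1}(1-q')^{n_k-1}.$$

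Thus $\operatorname{var}I\le o(1)(EI)^2+C(\log n)EI$. Chebyshev's inequality forces $EI\le\log^2n$, and so

$$\mu(Z_k)\le n^{2\eta}/n_k. \tag{16}$$

*Step 2. The exceptional locations lie in few balls.* Put $c_0=\eta2^{-k_0}$. Call $x\in Q_{5/2}$ *heavy* if

$$\mu(\mathcal B(x,\epsilon/50))\ge c_0\log n/n.$$

It will be shown that there is a set $T$ of $O(n^{2\eta}\log n)$ points such that every $x\in Q_{5/2}$ with $d(x,T)>\epsilon$ is heavy.

By (1) and (7), $\mu(\mathcal B(x,\epsilon/100))\ge n^{-C}$ for $x\in Q_{5/2}$. By (16), there is $k_1=O(\log n)$, $k_1>k_0$, such that none of these balls lies in $Z_{k_1}$.

For $k_0\le k<k_1$, call $y\in Q_3\setminus Z_{k+1}$ a *$k$-trap* if $\mathcal B(y,2\epsilon_{k+1})\subset Z_k$. Such a ball has mass at least $1/n_k$. By (16), a maximal family of $k$-traps with disjoint balls has at most $n^{2\eta}$ members. Every $k$-trap is within $4\epsilon_{k+1}\le\epsilon/50$ of a member. Let $T$ be the union of these families.

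Let $x\in Q_{5/2}$ have $d(x,T)>\epsilon$. No trap is within $\epsilon/50$ of $x$. Choose $x_{k_1}\in\mathcal B(x,\epsilon/100)\setminus Z_{k_1}$, and then successively choose

$$x_k\in\mathcal B(x_{k+1},2\epsilon_{k+1})\setminus Z_k,\qquad k=k_1-1,\ldots,k_0.$$

These points stay within $\epsilon/50$ of $x$, so none is a trap and each choice is possible. Finally $\mathcal B(x_{k_0},2\epsilon_{k_0})\subset\mathcal B(x,\epsilon/50)$, and $x$ is heavy.

*Step 3. Empty chains are short.* Let $V$ be a maximal set of heavy points with mutual distances exceeding $\epsilon/8$. The balls $\mathcal B(v,\epsilon/50)$, $v\in V$, are disjoint, so $|V|\le n$. Call $v,v'$ *neighbors* if $d(v,v')\le\epsilon/4$. Call $v$ *vacant* if $\mathcal B(v,\epsilon/3)$ contains no point of an $f_+$ sample of size $n$.

Fix an integer $L>2/[(1-\delta)c_0]$. Any $L$ of the balls $\mathcal B(v,\epsilon/50)$ are all empty with probability at most $n^{-2}$. If $v$ is vacant, the balls belonging to $v$ and its neighbors are empty. Hence, in probability, no vacant point has more than $L$ neighbors. There are at most $nL^L$ paths of $L$ distinct points that each have at most $L$ neighbors. Therefore, in probability, there is no path of $L$ distinct vacant points.

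*Step 4. Separation requires a long empty chain.* Suppose that there is no such path, and that no cluster at level $\epsilon$ meets both $A_+$ and $B_+$. This has probability at least $1/2-o(1)$. Let $W$ be the compact set of locations in $Q_{5/2}\setminus\operatorname{int}Q_{1/2}$ at $d$-distance at least $\epsilon/2$ from the sample.

Every curve crossing this shell meets $W$. Otherwise it would be covered by open balls of radius $\epsilon/2$ about sample points, and these would give a chain from $A_+$ to $B_+$. A compact plane set that separates two points has a component that separates them (Newman 1951, Chapter V). Applied in a coordinate plane, this gives a connected set $\Gamma\subset W$ surrounding the origin, and so of euclidean diameter at least one.

The balls of radius $(L+2)\epsilon$ about points of $T$ have euclidean diameters totaling $O(n^{2\eta-\gamma}\log n)=o(1)$. They cannot cover $\Gamma$; choose $x\in\Gamma$ outside them. Each point of $\Gamma$ within $L\epsilon$ of $x$ is heavy, and so lies within $\epsilon/8$ of some $v\in V$. This $v$ is vacant, since $1/2-1/8>1/3$.

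Choose a vacant $v_0$ within $\epsilon/8$ of $x$. Let $K$ be the union of the balls $\mathcal B(v,\epsilon/8)$ over all $v$ joined to $v_0$ by a path of vacant neighbors. Then $K$ is closed and lies within $L\epsilon/4$ of $x$. The rest of $\Gamma$ is nonempty. It is covered by the corresponding balls about the other vacant points, together with $\{y:d(x,y)\ge L\epsilon\}$. These finitely many closed sets are disjoint from $K$, which contradicts the connectedness of $\Gamma$. ∎

## 5. INTERPRETING THE CRITICAL EXPONENT

The value of $\alpha_r$ can be explained informally by comparing two lengths. To leave no point isolated, single linkage must accept some links of euclidean length about $n^{-1/r}$. To keep two well-connected regions apart, it must reject most pairs lying on opposite sides of their common boundary. About $n^2s^{r+1}$ such pairs are within distance $s$, so it must reject some links as short as $n^{-2/(r+1)}$. The first length is the $\alpha_r$ power of the second. On the line the two lengths agree, in keeping with Hartigan's positive result for euclidean distance.

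Theorem 1 shows that full consistency does not require a preliminary density estimate or a tuning parameter. It is an existence result. The cells shrink very slowly with $n$, the distance is not translation invariant, and no claim is made for it at practical sample sizes.

Two questions remain. Theorem 2 uses a valley that becomes shallower as $\alpha$ approaches $\alpha_r$, and it does not determine the critical exponent for valleys of a prescribed depth. For metrics, Theorem 3 excludes every power of $|x-y|$ as the upper bound in (1), while Theorem 1 attains a negative power of $\log(1/|x-y|)$. The best modulus between these is not determined here.
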